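# On the limits of greedy adaptation for monotone triangular transport maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive transport map (ATM) algorithm of Baptista, Marzouk and Zahm learns a triangular map by adding polynomial terms one at a time. It is meant to benefit from conditional independence without knowing the dependence graph. We prove that this benefit is lost at high accuracy. Given $n$ samples in dimension $d$ from any target with bounded conditional densities and second moments, with high probability every iterate that omits even one variable has degree $O(\log(nd)/\log\log(nd))$ in each coordinate. When $d>n$, the Kullback–Leibler error therefore decays only logarithmically on a simple product target, however the number of terms is chosen. A logarithmic barrier survives changes of polynomial basis and the usual rescalings of the selection rule. For a class of product targets in fixed dimension, we determine the limit shape of the selected index set: it is the total-degree simplex, whatever the target. With its published stopping rule, ATM then has a logarithmic rate already in dimension two.

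**Keywords:** Knothe–Rosenblatt rearrangement, greedy approximation, downward closed sets, conditional independence, lower bounds.

## 1 Introduction

A triangular transport map describes a density on $\mathbb R^d$ one conditional at a time. Each component sends the law of one coordinate, given the earlier ones, to a standard normal, and it involves only the variables on which that law depends [12]. A target with a sparse dependence graph is thus described by functions of few variables. One would like an estimator that finds these variables and spends its degrees of freedom on them.

Baptista, Marzouk and Zahm [1] proposed such an estimator. They write each component as the image of an unconstrained function under an operator that enforces monotonicity, show that the resulting variational problem is well behaved, and build the function greedily. Their adaptive transport map (ATM) algorithm repeatedly adds the admissible Hermite polynomial along which the log-likelihood changes fastest. On a Markov model, they find that ATM does about as well as a *sparsity-aware* version that is given the graph, and they suggest using it to learn graphical models. They leave statistical guarantees open.

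Rates for triangular maps are known for prescribed approximation spaces [2, 17] and for estimators over smoothness classes [10, 16]. Recent work on learning the structure of a map is mainly empirical [4]. To our knowledge, no convergence rate, upper or lower, has been proved for ATM. Its search strategy comes from adaptive quadrature and polynomial approximation [7, 9, 11]. Such searches are known to stall on special targets for which the indicators of all admissible terms vanish. This possibility is noted in [1], together with the usual safeguard of periodically adding the oldest candidate.

This paper identifies an obstruction that needs no special cancellation in the target. After refitting, a gradient sees only the part of a candidate that lies outside the current space. This is the classical difference between orthogonal matching pursuit and orthogonal least squares [5]. For the basis of [1], that part is factorially small in the degree, whereas sampling noise gives irrelevant terms a gradient that is only polynomially small in $n$. The work is to establish this comparison along the data-dependent path of a nonlinear estimator.

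Our first contribution, Theorem 3, is a dichotomy valid for general targets and for all iterates: an iterate either uses every variable or has at most logarithmic degree. On an explicit product target in high dimension, error $\varepsilon$ then requires $\exp(c\varepsilon^{-1/(2s)})$ samples, where $s$ measures smoothness. Theorem 7 gives a logarithmic barrier for arbitrary polynomial bases and rescaled selection rules.

Our second contribution concerns product targets in fixed dimension, with preprocessing fixed at its population values. Theorem 9 shows that, over a polynomially long range of iterations, ATM selects asymptotically the same terms as a non-adaptive total-degree expansion. It needs order $\varepsilon^{-d/(2s)}$ terms where the sparsity-aware version needs order $\varepsilon^{-1/(2s)}$. Theorem 11 shows that the early stopping rule of [1] turns this loss into a logarithmic rate for every $d\ge2$.

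Section 2 recalls the algorithm, Section 3 treats sparse iterates, and Section 4 treats fixed dimension. The longer proofs are in the appendix.

## 2 Rectified maps and adaptive basis selection

The components of a triangular map are learned separately, so we consider the last one. Write $x=(y,z)\in\mathbb R^{d-1}\times\mathbb R$, and let $\eta$ and $\Phi$ be the standard normal density and distribution function. Following [1], set
$$S_f(y,z)=f(y,0)+\int_0^z g(\partial_zf(y,\zeta))\,d\zeta,\qquad g(\xi)=\log_2(1+2^\xi).$$
The function $g$ satisfies $g(0)=1$, $\xi_+\le g(\xi)\le\xi_++1$, $0<g'<1$, $g''>0$ and $(\log g)''<0$. The first three derivatives of $g$ and of $\log g$ are bounded.

Let $X^1,\dots,X^n$ be independent draws from the target $\pi$, viewed as the rows of a data matrix. We write $E$ for expectation under $\pi$, $E_n$ for the sample average, and $\|h\|_n^2=E_nh^2$. The loss is $\ell_f=\frac12S_f^2-\log g(\partial_zf)$, and the objectives are $\mathcal L(f)=E\ell_f$ and $\widehat{\mathcal L}(f)=E_n\ell_f$. The derivative of the loss in a direction $h$ is
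$$D\ell_f[h]=S_f\Big(h(y,0)+\int_0^zg'(\partial_zf)\,\partial_zh\,d\zeta\Big)-\frac{g'}{g}(\partial_zf)\,\partial_zh.\tag{1}$$

**Basis.** Each data column is first centered and scaled so that $\|x_j\|_n=1$. Given knots $a_j<b_j$, let $\Pi_j$ be the projection onto $[a_j,b_j]$. A polynomial $P$ is continued linearly beyond the knots:
$$\overline P(x_j)=P(\Pi_jx_j)+P'(\Pi_jx_j)(x_j-\Pi_jx_j).$$
The *quantile knots* of [1] are the empirical 1% and 99% quantiles. We also allow other knots, including $\pm\infty$, provided that $(a_j,b_j)$ depends only on column $j$. With $\mathrm{He}_l$ the monic Hermite polynomials, the basis is
$$\psi_\alpha(x)=\big(\alpha!\,(\alpha_d+1)\big)^{-1/2}\prod_{j=1}^d\overline{\mathrm{He}}_{\alpha_j}(x_j),\qquad\alpha\in\mathbb N_0^d .$$

**Algorithm.** For a downward closed set $\Lambda\subset\mathbb N_0^d$, let $U_\Lambda=\operatorname{span}\{\psi_\alpha:\alpha\in\Lambda\}$. The reduced margin $\Lambda^{\rm RM}$ consists of those $\alpha\notin\Lambda$ for which $\Lambda\cup\{\alpha\}$ is downward closed. Starting from $\Lambda_0=\emptyset$ and $f_0=0$, ATM takes at most $n$ steps of the form
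$$\alpha_t\in\operatorname*{arg\,max}_{\alpha\in\Lambda_t^{\rm RM}}\big|D\widehat{\mathcal L}(f_t)[\psi_\alpha]\big|,\qquad\Lambda_{t+1}=\Lambda_t\cup\{\alpha_t\},\qquad f_{t+1}\in\operatorname*{arg\,min}_{U_{\Lambda_{t+1}}}\widehat{\mathcal L}.$$
Ties between indices are broken by a fixed order. The minimizer is chosen by a measurable rule that sees only the restricted objective, and the run ends if no minimizer exists. The number of terms is chosen by cross-validation. We say that $f_t$ *omits* $x_j$ if $e_j\notin\Lambda_t$, and that it is *sparse* if it omits some $x_j$ with $j<d$.

**Error.** Let $\widehat S$ be $S_f$ written in the original coordinates, and let $S_{\rm KR}$ be the last component of the Knothe–Rosenblatt map. The contribution of this component to the Kullback–Leibler divergence is
$$\mathcal E(f)=E\log\frac{\pi(Z|Y)}{\eta(\widehat S)\,\partial_z\widehat S}=E\Big[\tfrac12(\widehat S-S_{\rm KR})^2+\Psi\Big(\frac{\partial_z\widehat S}{\partial_zS_{\rm KR}}\Big)\Big],\qquad\Psi(u)=u-1-\log u.\tag{2}$$
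The second equality is Gaussian integration by parts, as in [13]. Put $\vartheta(u)=u^2/(1+|u|)$. Comparing behavior near $\xi_0$ and at $\pm\infty$ gives, uniformly for $\xi_0$ in a bounded set,
$$c\,\vartheta(\xi-\xi_0)\le\Psi\big(g(\xi)/g(\xi_0)\big)\le C(\xi-\xi_0)^2.\tag{3}$$

Throughout, $c$ and $C$ are positive constants that may change from line to line, $|\alpha|=\sum_j\alpha_j$, and
$$\lambda_n=\log n/\log\log n.$$

## 3 Sparse iterates have low degree

In this section we assume that, for some $M<\infty$ and every $j<d$,
$$EX_j^2\le M,\quad\text{and the density of }X_j\text{ given all other coordinates is at most }M.\tag{4}$$
This holds for finite Gaussian mixtures. It also holds under the two-sided Gaussian bound used in [1] to recover the Knothe–Rosenblatt map.

### 3.1 Gradients on the reduced margin

Let $A$ be one plus the largest absolute value of a standardized data entry after projection onto its knot interval. For quantile knots, Chebyshev's inequality bounds $A$ by an absolute constant. The first proposition is deterministic.

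**Proposition 1.** *Let $f$ minimize $\widehat{\mathcal L}$ on $U_\Lambda$, and let $le_j\in\Lambda^{\rm RM}$ with $l\ge2$. Then*
$$\big|D\widehat{\mathcal L}(f)[\psi_{le_j}]\big|\le\frac{3(2A)^l}{\sqrt{l!}}\,\|S_f\|_n.$$

*Proof.* Put $h=\overline{x_j^l}$. Modulo $U_\Lambda$, on which $D\widehat{\mathcal L}(f)$ vanishes, $\psi_{le_j}$ is a multiple of $h$ with coefficient at most $1/\sqrt{l!}$. On the convex hull of column $j$, which contains $0$, we have
$$|h|\le(2A)^l(1+|x_j|),\qquad |h'|\le(2A)^l.$$
By Cauchy–Schwarz, the first term of (1) contributes at most $2(2A)^l\|S_f\|_n$ to $|D\widehat{\mathcal L}(f)[h]|$.

The second term vanishes unless $j=d$. In that case $z\in U_\Lambda$, and stationarity in this direction gives
$$E_n\frac{g'}{g}(\partial_zf)=E_n\Big[S_f\int_0^zg'(\partial_zf)\,d\zeta\Big]\le\|S_f\|_n.\tag{5}$$
The second term therefore contributes at most $(2A)^l\|S_f\|_n$. ∎

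In contrast, the gradient of an unused variable is never very small. The proof compares the run with one in which a column has been deleted, a device used for matching pursuit in [14].

**Proposition 2.** *Assume (4). With probability at least $1-3M/n$, for all $j<d$ and all $1\le t<n$ such that $f_t$ omits $x_j$,*
$$\big|D\widehat{\mathcal L}(f_t)[\psi_{e_j}]\big|\ge(nd)^{-4}\|S_{f_t}\|_n>0.$$

*Proof.* We first check positivity. If $e_d\in\Lambda_t$, it follows from (5). Otherwise $S_{f_t}=f_t(y)+z$. This vanishes on the sample only if the original last column lies in one of finitely many proper subspaces determined by the other columns, an event of probability zero.

Fix $j$ and run ATM with column $j$ deleted. This run coincides with the true run until $e_j$ is selected. Let $S^1,\dots,S^n$ be the sample values of its $t$-th map $S$. They do not depend on column $j$, and they sum to zero because the constants have been fitted. While the runs coincide,
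$$D\widehat{\mathcal L}(f_t)[\psi_{e_j}]=\frac1{n\hat\sigma_j}\sum_{i=1}^nS^iX_j^i,$$
where $X^i_j$ are the original entries and $\hat\sigma_j$ is their empirical standard deviation.

Condition on the other columns, choose $i$ with $|S^i|\ge\|S\|_n$, and condition further on the other entries of column $j$. By (4), the sum has absolute value below $\|S\|_n/(n^2d)$ with probability at most $2M/(n^2d)$. By Markov's inequality, $\hat\sigma_j>nd$ with probability at most $M/(nd)^2$. A union bound over $j$ and $t$ completes the proof. ∎

### 3.2 The degree barrier and its consequences

**Theorem 3.** *Assume (4). With probability at least $1-3M/n$, every sparse iterate $f_t$, $t\le n$, has degree at most $C(A^2+\log(nd))$ in each variable. With quantile knots, the degree is at most $C\lambda_{nd}$. The constant $C$ is absolute.*

*Proof.* Suppose that $f_t$ omits $x_j$ and has degree $l\ge2$ in $x_i$. Then $le_i$ was selected at an earlier step, in preference to $e_j$. Propositions 1 and 2 give
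$$\sqrt{l!}\le3(nd)^4(2A)^l.$$
Both bounds follow from $l!\ge(l/e)^l$. ∎

**Remark 1.** The proof uses only stationarity of the iterates. It also covers the safeguard of periodically adding the oldest index in the reduced margin, because that index is linear as long as some variable is unused.

**Remark 2.** The mechanism appears at moderate degrees. On $[-2.33,2.33]$, comparison with the monic Chebyshev polynomial shows that $\mathrm{He}_{10}/\sqrt{10!}$ is within $0.005$ of a polynomial of lower degree. This is less than the noise scale $n^{-1/2}$ for $n=10^4$.

To turn degrees into errors, fix an integer $r\ge1$ and put $s=r+\frac12$. Choose a function $\omega$ with compact support in $(-1,1)$ that is smooth away from $0$, equals $z_+^r$ near $0$, and is orthogonal to $1,z,z^2$. For a small fixed $\epsilon_0>0$,
$$\pi_*=\eta+\epsilon_0\,\omega$$
is a Lipschitz density with mean zero and variance one. It is bounded above and below by multiples of $\eta$.

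**Proposition 4.** *Let $\pi(z|y)=\pi_*(z)$ and $p\ge1$.*

*(a) Suppose that the last coordinate is rescaled by a factor in $[\frac12,2]$ and that its knots enclose $[-1,1]$ in the original coordinates. Then every expansion $f$ of degree at most $p$ in $z$ has $\mathcal E(f)\ge cp^{-2s}$.*

*(b) Without standardization and with fixed knots $\pm a$, $a>1$, some expansion in $z$ alone of degree at most $p$ has $\mathcal E(f)\le Cp^{-2s}$.*

*Proof.* See Appendix A.1. ∎

Part (b) shows that the linear tails of the basis create no error floor for this target. The next bound is thus a property of the selection rule.

**Corollary 5.** *Let $\pi=\pi_*^{\otimes d}$ with $2\le d\le n^2$, and use quantile knots. With probability tending to one as $n\to\infty$, every sparse iterate satisfies*
$$\mathcal E(f_t)\ge c\Big(\frac{\log\log n}{\log n}\Big)^{2s}.$$
*If $d>n$, the bound holds for every iterate $t\le n$.*

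*Proof.* The empirical variance and quantiles of the last column converge, so Proposition 4(a) applies with probability tending to one. Combine it with Theorem 3. Finally, $\Lambda_t$ involves at most $n-1$ variables, so every iterate is sparse when $d>n$. ∎

Analytic targets do not restore a polynomial rate. In the next result the knots tend to infinity, since fixed knots would generally produce an error floor by themselves.

**Corollary 6.** *Let $\pi$ be a finite Gaussian mixture in fixed dimension, and use knots $\pm a_n$ with $a_n\to\infty$ or $a_n=\infty$. Suppose there is $\varepsilon>0$ such that, for all large $n$, some sparse iterate has $\mathcal E(f_t)\le n^{-\varepsilon}$ with probability at least $\varepsilon$. Then $\pi(\cdot|y)$ is Gaussian for every $y$.*

*Proof.* See Appendix A.2. ∎

### 3.3 Other bases and selection rules

One might hope to remove the barrier by renormalizing the basis. We now allow each coordinate to use any polynomials of exact degrees $0,1,2,\dots$, beginning with $1$ and $x_j$. They may depend on column $j$, and they are continued linearly beyond the quantile knots. Let $\psi_\alpha$ denote their products.

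The algorithm now maximizes $|D\widehat{\mathcal L}(f_t)[\psi_\alpha]|/w_{\alpha,t}$. Each positive weight may depend on the columns that occur in $\Lambda_t\cup\{\alpha\}$. We assume only that
$$w_{e_j,t}\le n\quad(j<d),\qquad w_{\alpha,t}\ge\|\psi_\alpha\|_n/n\quad(\operatorname{supp}\alpha\subseteq\{1,2\}).\tag{6}$$

This covers the second-order rule suggested in [1], for which $w_{\alpha,t}=\|\psi_\alpha\|_n$ when $\alpha_d=0$. It also covers unit weights with bases orthonormalized for the empirical marginals, since a product of two such functions has empirical norm at most $\sqrt n$.

For the target, let $U,V$ be uniform on $[-\sqrt3,\sqrt3]$ and let $Y_3,\dots,Y_{d-1},Z_0$ be standard normal, all independent. Set
$$Y_1=U+\tfrac1{100}V,\qquad Y_2=U-\tfrac1{100}V,\qquad Z=(Y_1)_+^r(Y_2)_+^r+Z_0.$$

**Theorem 7.** *Take this target with $4\le d\le n^2$, and any bases and weights as above. With probability tending to one, every iterate that omits one of $x_3,\dots,x_{d-1}$ has $\mathcal E(f_t)\ge c(\log n)^{-4s}$. If $d\ge n+3$, the bound holds for every iterate.*

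*Proof.* See Appendix A.3. ∎

## 4 The index set in fixed dimension

When $d$ is fixed, using every variable is cheap, so Theorem 3 leaves room for an efficient estimator. We now show that ATM also adds nearly all interactions between the variables.

In this section $d\ge2$ is fixed and $\pi=\pi_1\otimes\cdots\otimes\pi_d$. Each $\pi_j$ is a positive Lipschitz density with mean zero and variance one that equals $\eta$ outside $[-1,1]$. We fix the preprocessing at its population values: the data are not standardized again, and the knots are $\pm a$ with $a=\Phi^{-1}(0.99)$. Constants may depend on $d$ and $\pi$.

The true component depends on $z$ alone. The sparsity-aware algorithm therefore uses the sets $\{0,e_d,\dots,(t-1)e_d\}$, and we denote its iterates by $f_t^{\rm aware}$.

### 4.1 The limit shape

The main estimate bounds every gradient on the reduced margin from both sides, simultaneously for all index sets of moderate size.

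**Proposition 8.** *There is an absolute constant $\kappa>0$ such that, with probability tending to one, the following holds for every downward closed $\Lambda$ with $1\le\#\Lambda\le n^\kappa$. The minimum of $\widehat{\mathcal L}$ on $U_\Lambda$ is attained. Every minimizer $f_\Lambda$ satisfies $\mathcal E(f_\Lambda)\le\inf_{U_\Lambda}\mathcal E+n^{-1/2}$, and*
$$\log\big|D\widehat{\mathcal L}(f_\Lambda)[\psi_\alpha]\big|=-\tfrac12|\alpha|\log|\alpha|+O(|\alpha|+\log n)\qquad\text{for all }\alpha\in\Lambda^{\rm RM}.\tag{7}$$

*Proof.* See Appendices A.4 and A.5. ∎

The leading term in (7) does not involve the target. This determines the shape of the index set.

**Theorem 9.** *For every $\varepsilon>0$ there is $K$ such that, with probability tending to one,*
$$\big\{\alpha:|\alpha|\le(1-\varepsilon)(d!\,t)^{1/d}\big\}\subseteq\Lambda_t\subseteq\big\{\alpha:|\alpha|\le(1+\varepsilon)(d!\,t)^{1/d}\big\}$$
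*for all $K\lambda_n^d\le t\le n^\kappa$. Moreover, $\max_{\alpha\in\Lambda_t}|\alpha|\le C(\lambda_n+t^{1/d})$ for all $1\le t\le n^\kappa$.*

*Proof.* Let $R_t^+$ be the largest total degree in $\Lambda_t$, and let $R_t^-$ be the smallest total degree outside it. Counting lattice points in simplices gives
$$R_t^-\le(d!\,t)^{1/d}\le R_t^++d.\tag{8}$$

A missing index of smallest total degree always belongs to the reduced margin. When an index of degree $R_t^+\ge2$ was selected, it was therefore compared with one of degree at most $\min(R_t^-,R_t^+)$. By (7),
$$(R_t^+-R_t^-)\log R_t^+\le C(R_t^++\log n).$$

For $t\ge K\lambda_n^d$ and large $n$, (8) gives $R_t^+\ge\frac12K^{1/d}\lambda_n$. Hence
$$1-R_t^-/R_t^+\le CK^{-1/d}+o(1).$$
Together with (8), this proves the inclusions when $K$ is large. The last assertion follows because the sets $\Lambda_t$ increase with $t$. ∎

**Corollary 10.** *Let $\pi_d=\pi_*$. There is $K$ such that, with probability tending to one,*
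$$\mathcal E(f_t)\asymp t^{-2s/d}\qquad\text{and}\qquad\mathcal E(f_t^{\rm aware})\asymp t^{-2s}$$
*for all $K\lambda_n^d\le t\le n^{\min\{\kappa,1/(4s)\}}$.*

*Proof.* The degree in $z$ is of order $t^{1/d}$ for ATM, and it is $t-1$ for the sparsity-aware algorithm. Apply Propositions 4 and 8, noting that $n^{-1/2}\le t^{-2s}$. ∎

In particular, sparsity-aware iterates attain an error that decays as a power of $n$.

### 4.2 Cross-validation with early stopping

In [1], ATM is run on each of $\nu$ training folds. A run is stopped when the held-out likelihood has failed to improve for more than twenty steps. A number of terms $m^*$ is chosen among those visited, and the algorithm is rerun on the full sample for $m^*$ steps.

We use only two properties of this rule. A run stops at the latest after $\tau$ consecutive increases of the held-out loss, and $m^*$ is at most the length of the longest run.

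**Theorem 11.** *Fix $\nu\ge2$ and $\tau\ge1$. With probability tending to one, $m^*\le\lambda_n^2$ and the returned expansion has total degree at most $C\lambda_n$. If $\pi_d=\pi_*$, its error satisfies*
$$\mathcal E(f_{m^*})\ge c\Big(\frac{\log\log n}{\log n}\Big)^{2s}.$$

*Proof.* See Appendix A.6. ∎

## 5 Conclusions

The variational theory of [1] cannot be supplemented by a guarantee that polynomial ATM nearly matches its sparsity-aware version. In high dimension, or with early stopping, ATM has no polynomial rate even on a product target satisfying that theory's hypotheses. These results are compatible with good performance on targets for which low degrees suffice. Three questions remain.

**Long runs in fixed dimension.** Theorem 9 covers product targets, population preprocessing, and the first $n^\kappa$ steps. We have not determined the risk in fixed dimension when all $n$ steps are allowed and early stopping is disabled.

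**Fully orthogonalized scores.** Dividing each gradient by the empirical distance from the candidate to the current space can violate (6). This rule escapes our bounds and is a natural candidate for an upper bound.

**Local bases.** Our examples use global polynomials. We do not know whether tree-structured wavelets in every coordinate have a similar limitation.

## Appendix A Proofs

We use the following classical facts [6, 8]. Here $P$ is a polynomial of degree $p$, and norms are taken on a fixed interval.

- **Nikolskii and Markov:** $\|P\|_\infty\le C(p+1)^{2/k}\|P\|_{L^k}$ for $k=1,2$, and $\|P'\|_\infty\le Cp^2\|P\|_\infty$.
- **Bernstein:** $|P|\le\varrho^p\|P\|_\infty$ inside the Bernstein ellipse with parameter $\varrho>1$.
- **Jackson:** a Lipschitz function is uniformly within $C/p$ of a polynomial of degree less than $p$.
- **Pólya:** if $P$ is monic and $p\ge1$, then $\{x\in\mathbb R:|P(x)|\le\rho^p\}$ has length at most $4\rho$.

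When the density of $Z$ is comparable to $\eta$, we also have the Hardy inequalities
$$E\Big|\int_0^Zv\Big|^k\le CE|v(Z)|^k,\qquad k=1,2.$$
The case $k=1$ follows from Fubini's theorem and boundedness of the Mills ratio. The case $k=2$ is proved in [1].

### A.1 Proof of Proposition 4

**Lemma 12.** *Let $F\in C^{r-1}[-1,1]$ be smooth on $[-1,0]$ and on $[0,1]$, with a nonzero jump of $F^{(r)}$ at $0$. Then $\int_{-1}^1\vartheta(F-Q)\ge cp^{-2s}$ for every polynomial $Q$ of degree at most $p$. Some polynomial of degree less than $p$ approximates $F$ within $Cp^{-s}$, both in $L^2$ and at $\pm1$. The constants depend only on $r$, the jump, and bounds for $F$ and its first $r+2$ derivatives on the two halves.*

*Proof.* The periodic functions $F(\cos\theta)$ and $F(\cos\theta)\sin\theta$ are smooth except where $\cos\theta=0$. Integrate by parts $r+2$ times. The cosine coefficients of the first function and the sine coefficients of the second then have the form
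$$J\epsilon_l\,l^{-r-1}+O(l^{-r-2}),$$
where $J\ne0$ and $(\epsilon_l)$ is a shift of $1,0,-1,0,\dots$.

Truncating the cosine series proves the upper bound. Parseval's identity controls the $L^2$ error, and the alternating signs give an error $O(p^{-r-1})$ at the endpoints.

For the lower bound we may assume that $p$ is large. Put
$$b_l=\int_{-1}^1F(z)\sin(l\arccos z)\,dz,\qquad\chi(z)=\sum_{l=p+2}^{2p+3}b_l\sin(l\arccos z),\qquad B=\sum_{l=p+2}^{2p+3}b_l^2.$$
Then $B\ge cp^{-2s}$ and $|\chi|\le1$. Orthogonality of sines gives $\int Q\chi=0$ and $\int\chi^2\le2B$, while $\int F\chi=B$. For $|v|\le\frac12$ we have $\vartheta(u)\ge uv-v^2$. Taking $v=\chi/4$ yields $\int\vartheta(F-Q)\ge B/8$. ∎

We now prove Proposition 4. The function $S_{\rm KR}'=\pi_*/\eta(S_{\rm KR})$ is positive, equals one outside a compact subset of $(-1,1)$, and has the regularity of Lemma 12. The lemma therefore applies to $F_\sigma=g^{-1}(\sigma S_{\rm KR}')$, uniformly for $\sigma\in[\frac12,2]$.

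In part (a), for each $y$ we have $\partial_z\widehat S=\sigma^{-1}g(Q_y)$ on $[-1,1]$, with $Q_y$ a polynomial of degree less than $p$. By (2) and (3),
$$\mathcal E(f)\ge c\inf_{\deg Q\le p}\int_{-1}^1\vartheta(F_\sigma-Q)\ge cp^{-2s}.$$

For part (b), approximate $F_1$ on $[-a,a]$ by the rescaled lemma, and extend the approximation by constants to a function $q$. Take $f=S_{\rm KR}(0)+\int_0^zq$. Then (2), (3) and Hardy's inequality give
$$\mathcal E(f)\le CE(q-F_1)^2,\tag{9}$$
and the right side is at most $Cp^{-2s}$. ∎

### A.2 Proof of Corollary 6

Let $\sigma^2=\operatorname{Var}Z$ and $F=g^{-1}(\sigma\,\partial_zS_{\rm KR})$. With probability tending to one, $A^2\le C\log n$ and the empirical means and standard deviations are within $n^{-1/3}$ of their limits.

For each large $l$, take $n=2^l$ and fix a sample for which these bounds, Theorem 3 and the assumed error bound all hold. Let $Q_l$ be the polynomial, in the original coordinates, that equals $\partial_zf_t$ between the knots. Its degree in $z$ is at most $C_0l$. The knots eventually enclose any cube $K$, so (2) and (3) give
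$$\|Q_l-F\|_{L^1(K)}\le C_K2^{-2\delta l}\qquad\text{for large }l,$$
where $\delta>0$ does not depend on $K$.

By Fubini's theorem, for almost every $y$ and every integer $R$,
$$\sum_l2^{\delta l}\|Q_l(y,\cdot)-F(y,\cdot)\|_{L^1[-R,R]}<\infty.$$
Choose $\varrho>1$ with $\varrho^{C_0}<2^\delta$, and apply the Nikolskii and Bernstein inequalities to $Q_{l+1}-Q_l$. It follows that $Q_l(y,\cdot)$ converges uniformly in the ellipse with foci $\pm R$ and parameter $\varrho$. These ellipses exhaust $\mathbb C$, so $F(y,\cdot)$ extends to an entire function.

Suppose this function is not constant. Since $2^F$ omits $0$, Picard's theorem shows that $1+2^F$ has a zero. Let $z_0$ be a zero of smallest modulus. The identities
$$\sigma\,\partial_zS_{\rm KR}=\log_2(1+2^F),\qquad\pi(z|y)=\eta(S_{\rm KR})\,\partial_zS_{\rm KR}$$
continue analytically to the disc $|z|<|z_0|$. As $z\to z_0$ along the radius, $\partial_zS_{\rm KR}$ diverges logarithmically and $S_{\rm KR}$ has a finite limit. Thus $\pi(z|y)$ diverges, although it is entire.

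Hence $F(y,\cdot)$ is constant and $\pi(\cdot|y)$ is Gaussian. Continuity of $\partial_z^3\log\pi$ extends the conclusion to every $y$. ∎

### A.3 Proof of Theorem 7

Put $N=\lceil15\log_2n\rceil$. All statements below hold with probability tending to one. The proof of Proposition 2 applies unchanged to the modified algorithm for $3\le j<d$.

**A polynomial that is small on the data.** The variables $Y_1,Y_2$ are bounded, have the same marginal law, and satisfy $|Y_1-Y_2|<0.035$. Their standardizations and knots have common limits, so $|\Pi_1x_1-\Pi_2x_2|\le1/20$ on the sample.

Let $h$ be obtained from $P_0=(x_1-x_2)^N$ by linear continuation in each variable. With $\delta_j=x_j-\Pi_jx_j$, the value of $h$ is
$$P_0+\delta_1\partial_1P_0+\delta_2\partial_2P_0+\delta_1\delta_2\partial_1\partial_2P_0,$$
where $P_0$ and its derivatives are evaluated at the projected point. Therefore $\|h\|_n\le CN^220^{-N}$.

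**Products of monic polynomials are larger.** Let $P,Q$ be monic, of degrees $i,l$ with $i+l=N$. The set $\{|P|<10^{-i}\}$ is a union of at most $N$ intervals of total length at most $0.4$, and similarly for $Q$.

The marginal densities are at most $0.29$, and the empirical distribution functions have uniform error at most $n^{-1/3}$. Hence, simultaneously for all $P,Q$, at least half of the sample avoids both sets and lies between the knots. This gives
$$\|\overline P(x_1)\overline Q(x_2)\|_n\ge\tfrac12\,10^{-N}.$$

**The barrier.** Suppose that $f_t$ omits $x_j$ with $3\le j<d$, and that $\Lambda_t$ contains an index whose first two entries are both at least $N$. Then it contains every $(i,l,0,\dots,0)$ with $i+l\le N$.

Let $\alpha$ be the last of these to be added, say at step $k$. It has $i+l=N$, and $\psi_\alpha$ is a multiple of $\overline P\,\overline Q$ for some monic $P,Q$. Modulo $U_{\Lambda_k}$, we have $h=\pm\binom Ni\overline P\,\overline Q$. Stationarity and (6) now give
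$$\frac{|D\widehat{\mathcal L}(f_k)[\psi_\alpha]|}{w_{\alpha,k}}\le\frac{n\,\|S_{f_k}\|_n\|h\|_n}{\|\overline P\,\overline Q\|_n}\le CnN^22^{-N}\|S_{f_k}\|_n.$$
The score of $e_j$ at the same step is at least $n^{-13}\|S_{f_k}\|_n>0$, which is larger. This contradiction shows that $\min(\alpha_1,\alpha_2)<N$ for every $\alpha\in\Lambda_t$.

**The error.** Let $\bar Z$ be the sample mean of $Z$, and put $\mu(y)=(y_1)_+^r(y_2)_+^r$. The event $\{z\le\bar Z\}$ has conditional probability $\Phi(\bar Z-\mu(y))$ under the target and $\Phi(\widehat S(y,\bar Z))$ under the fit.

For bounded $u$, the divergence between Bernoulli laws with parameters $\Phi(u)$ and $\Phi(v)$ is at least $c(u-v)^2$. Indeed, it is positive for $v\ne u$ and quadratic both near $u$ and at infinity. The data-processing inequality gives
$$\mathcal E(f_t)\ge cE\big(\widehat S(Y,\bar Z)-\bar Z+\mu(Y)\big)^2.$$

Restrict $(y_1,y_2)$ to $[-0.01,0.01]^2$, where its density is a positive constant, and fix the other coordinates. Let $\mathbb P$ denote the polynomials of degree less than $N$. On this square, $\widehat S(\cdot,\bar Z)-\bar Z$ lies in $\mathbb P\otimes L^2+L^2\otimes\mathbb P$, whose orthogonal complement is $\mathbb P^\perp\otimes\mathbb P^\perp$. The squared distance of $\mu$ from this space is $\operatorname{dist}(y_+^r,\mathbb P)^4$. By Lemma 12, it is at least $cN^{-4s}$. ∎

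### A.4 The population problem for a product target

From now on we work in the setting of Section 4, where $\mathcal E$ and $\mathcal L$ differ by a constant. Put
$$\|h\|^2=E[h^2+(\partial_zh)^2].$$
For functions of $z$ alone, Hardy's inequality gives $\|h\|^2\asymp h(0)^2+E(h')^2$. Let $\mathbb L_p$ be the space of linearly continued polynomials in $z$ of degree at most $p$.

**Lemma 13.** *The functional $\mathcal L$ has a minimizer $u_p$ on $\mathbb L_p$. With $H_p=D^2\mathcal L(u_p)$, the following hold uniformly in $p\ge0$.*

*(i) $ES_{u_p}=0$ and $|u_p(0)|+\|u_p'\|_\infty\le C$.*

*(ii) For $h\in\mathbb L_p$,*
$$\mathcal L(h)-\mathcal L(u_p)\ge\frac{c\|h-u_p\|^2}{1+\|h'-u_p'\|_\infty}.$$

*(iii) For $h\in\bigcup_l\mathbb L_l$,*
$$H_p[h,h]\asymp\operatorname{Var}(D\ell_{u_p}[h])\asymp E(D\ell_{u_p}[h])^2\asymp\|h\|^2.$$

*Proof.* With $Z'$ an independent copy of $Z$, we can write
$$\mathcal L(h)=\tfrac12(ES_h)^2+\mathcal K(h'),\qquad\mathcal K(q)=\tfrac14E\Big(\int_{Z\wedge Z'}^{Z\vee Z'}g(q)\Big)^2-E\log g(q).\tag{10}$$
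Minimizing over the constant term sets $ES_h=0$.

The function $q_*=g^{-1}(S_{\rm KR}')$ is Lipschitz and vanishes outside $[-1,1]$. By (2) and (3), $\mathcal E(h)\ge cE\vartheta(h'-q_*)$. Thus $\mathcal K$ is coercive on the derivatives of $\mathbb L_p$, and $u_p$ exists.

(i) We have $u_0=0$. For $p\ge1$, Jackson's theorem gives a derivative $q$ of an element of $\mathbb L_p$ with $\|q-q_*\|_\infty\le C/p$. As in (9), $\mathcal E(u_p)\le Cp^{-2}$, and therefore $E\vartheta(u_p'-q)\le Cp^{-2}$. For $b=\|u_p'-q\|_\infty$, Nikolskii's inequality yields
$$b^2\le Cp^2E(u_p'-q)^2\le Cp^2(1+b)E\vartheta(u_p'-q)\le C(1+b).$$
Hence $u_p'$ is uniformly bounded. The equation $ES_{u_p}=0$ then bounds $u_p(0)$.

(ii) The first term of $\mathcal K$ is an average of squares of nonnegative convex functionals, so it is convex. The derivative of $\mathcal K$ at $u_p'$ vanishes in the direction $h'-u_p'$. Since $(-\log g)''>0$ and $u_p'$ is bounded,
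$$\mathcal K(h')-\mathcal K(u_p')\ge cE\vartheta(h'-u_p').$$
Also, $|h(0)-u_p(0)|\le|ES_h|+CE|h'-u_p'|$. Combining these bounds with (10) proves (ii).

(iii) Write $S=S_{u_p}$ and $v=h(0)+\int_0^zg'(u_p')h'$, so that $\|v\|\asymp\|h\|$. Using Fubini's theorem and $ES=0$,
$$H_p[h,h]=Ev^2+\int_{\mathbb R}E[S1_{Z>\zeta}]\,g''(u_p'(\zeta))\,h'(\zeta)^2\,d\zeta-E\big[(\log g)''(u_p')(h')^2\big].$$
The function $S$ is increasing, centered, and bounded in absolute value by $C(1+|z|)$. Hence $0\le E[S1_{Z>\zeta}]\le C\eta(\zeta)$, which gives $H_p[h,h]\asymp\|h\|^2$.

Next, $D\ell_{u_p}[h]=Sv-v'/S'$. Under the fitted density $\eta(S)S'$, Gaussian integration by parts shows that this function has mean zero and second moment
$$\int\big(v^2+(v'/S')^2\big)\,\eta(S)S'\,dz.$$

Both the fitted density and $\pi_d$ are bounded above and below on $[-a-1,a+1]$ and have bounded fourth moments, uniformly in $p$. Their $L^2$ norms are therefore uniformly equivalent on functions that are polynomials of degree at most two on each tail $\pm z>a$. The functions $v$ and $v'$ are of this form, as is $D\ell_{u_p}[h]$ minus any constant. This proves the remaining comparisons. ∎

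Regard $u_p$ as a function of $(y,z)$. Since $\pi$ is a product, the Hessian of $\mathcal L$ at $u_p$ is the tensor product of the inner products of $L^2(\pi_j)$, $j<d$, with the form $H_p$. We keep the notation $H_p$ for it. Conditioning on $Y$ extends part (iii) to every $U_\Lambda$.

In each variable, apply Gram–Schmidt to $1,\overline x,\overline{x^2},\dots$ in the corresponding inner product, and let $\phi_{\alpha,p}$ denote the resulting products. For every downward closed $\Lambda$, the functions $\phi_{\alpha,p}$ with $\alpha\in\Lambda$ form an $H_p$-orthonormal basis of $U_\Lambda$. For $\alpha\in\Lambda^{\rm RM}$ with $\alpha\ne0$,
$$\psi_\alpha-\gamma_{\alpha,p}\phi_{\alpha,p}\in U_\Lambda,\qquad\log\gamma_{\alpha,p}=-\tfrac12|\alpha|\log|\alpha|+O(|\alpha|).\tag{11}$$

To see this, note that $\gamma_{\alpha,p}$ is $(\alpha!(\alpha_d+1))^{-1/2}$ times a product of minimal norms of monic polynomials. In degree $l$, such a norm is at most $C^{l+1}$, by comparison with $\overline{x^l}$. It is at least $c2^{-l}$, by comparison with the monic Legendre polynomial on $[-1,1]$. Finally, $d^{-|\alpha|}|\alpha|!\le\alpha!\le|\alpha|!$.

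The function $\phi_{\alpha,p}$ depends only on $(\alpha,p)$. This will reduce exponentially many index sets to polynomially many random variables.

### A.5 Proof of Proposition 8

Put $m=\lfloor n^\kappa\rfloor$. We write $\widetilde O(b)$ for a quantity bounded in absolute value by $Cm^{C'}b$, where the exponent $C'$ is absolute. Only finitely many exponents occur in this subsection and the next. We fix $\kappa$ so small that each factor $Cm^{C'}$ is at most $n^{1/10}$ for large $n$.

Every downward closed set of at most $m$ elements lies, with its reduced margin, in
$$\Gamma=\Big\{\alpha:\prod_j(\alpha_j+1)\le m+1\Big\},\qquad\#\Gamma\le Cm^2.$$

Let $W(x)=\prod_j(1+|x_j|)$. By Nikolskii's inequality and linearity in the tails, a factor of $\phi_{\alpha,0}$ of degree $l$ is bounded by $C(l+1)(1+|x_j|)$. In the last variable, its derivative is bounded by $C(l+1)$. Cauchy–Schwarz then gives, for $h\in U_\Gamma$,
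$$|h(y,0)|+\sup_z|\partial_zh(y,z)|\le Cm^2\|h\|\,W(y,0).\tag{12}$$
Consequently, as multilinear forms on $U_\Gamma$,
$$\|D^k\ell_f(x)\|=\widetilde O\big((1+\|f\|)W(x)^4\big),\qquad k=1,2,3.\tag{13}$$

We use the following maximal inequality [15, Example 19.7 and Corollary 19.35]. If $\theta$ ranges over a subset of the unit ball of $\mathbb R^N$, with $|F_\theta|\le B$ and $|F_\theta-F_{\theta'}|\le B|\theta-\theta'|$, then
$$\mathbb E\sup_\theta|(E_n-E)F_\theta|\le C\sqrt{N\,EB^2/n}.\tag{14}$$
At the cost of a factor $m$, Markov's inequality turns this into a bound that holds with probability tending to one. We work on the intersection of finitely many such events, and also assume that $E_nW^4\le C$.

**Step 1: minimizers exist and are bounded.** Define
$$N_f=\Big|f(y,0)+\int_0^z(\partial_zf)_+\Big|+\tfrac12(\partial_zf)_-.$$
The bounds on $g$ and convexity of $-\log g$ give $-\log g(\xi)\ge\frac12\xi_--\log(1+|\xi|)$. Since $\frac12S_f^2\ge|S_f|-\frac12$,
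$$\ell_f\ge N_f-|z|-\tfrac12-\log(1+|\partial_zf|).\tag{15}$$

Hardy's inequality gives $E|f|\le CEN_f$. The Markov and Nikolskii inequalities in $z$ give $\|f\|^2=\widetilde O(Ef^2)$. By Hölder's inequality and (12),
$$Ef^2\le(E|f|)^{2/3}(Ef^4)^{1/3}=\widetilde O\big((E|f|)^{2/3}\|f\|^{4/3}\big).$$
Hence $\|f\|=\widetilde O(EN_f)$.

The map $f\mapsto N_f$ is positively homogeneous, and it is Lipschitz by (12). Applying (14) on the unit sphere gives $\|f\|=\widetilde O(E_nN_f)$ on all of $U_\Gamma$.

By (12) and (15), there is now a deterministic $\rho=\widetilde O(1)$ such that $\widehat{\mathcal L}(f)>\widehat{\mathcal L}(0)$ whenever $\|f\|>\rho$. Minimizers $f_\Lambda$ therefore exist and lie in this ball. We enlarge $\rho$ so that the ball contains every $u_p$ with $p\le m$. By (13) and (14), uniformly on the ball,
$$\|D^k\widehat{\mathcal L}-D^k\mathcal L\|=\widetilde O(n^{-1/2})\quad(k=1,2),\qquad\|D^k\widehat{\mathcal L}\|=\widetilde O(1)\quad(k=1,2,3).\tag{16}$$

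**Step 2: localization.** Let $p=\max_{\alpha\in\Lambda}\alpha_d$. Then $u_p\in U_\Lambda$, and each slice $f(y,\cdot)$ of a function $f\in U_\Lambda$ lies in $\mathbb L_p$. Put $\Delta(y)=\|f(y,\cdot)-u_p\|$. Lemma 13(ii) and Nikolskii's inequality give
$$\mathcal L(f)-\mathcal L(u_p)\ge cE\frac{\Delta^2}{1+m\Delta}.$$
In particular, $u_p$ minimizes $\mathcal L$ on $U_\Lambda$.

If $\|f\|\le\rho$, then (12) gives $E[\Delta^2(1+m\Delta)]=\widetilde O(\|f-u_p\|^2)$. Since $E\Delta^2=\|f-u_p\|^2$, Cauchy–Schwarz yields
$$\|f-u_p\|^2=\widetilde O\big(\mathcal L(f)-\mathcal L(u_p)\big).$$
On the other hand, $\widehat{\mathcal L}(f_\Lambda)\le\widehat{\mathcal L}(u_p)$ and (16) imply
$$\mathcal L(f_\Lambda)-\mathcal L(u_p)=\widetilde O(n^{-1/2}\|f_\Lambda-u_p\|).$$
Therefore
$$\|f_\Lambda-u_p\|=\widetilde O(n^{-1/2}),\qquad\mathcal L(f_\Lambda)-\mathcal L(u_p)=\widetilde O(n^{-1}).\tag{17}$$
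This proves the assertion about $\mathcal E(f_\Lambda)$.

**Step 3: linearization.** If $\|f-u_p\|=\widetilde O(n^{-1/2})$, then Taylor's formula and (16) give, for $h\in U_\Gamma$,
$$D\widehat{\mathcal L}(f)[h]=D\widehat{\mathcal L}(u_p)[h]+H_p[f-u_p,h]+\widetilde O(n^{-1}\|h\|).\tag{18}$$
For $\alpha\in\Lambda^{\rm RM}$, the function $\phi_{\alpha,p}$ is $H_p$-orthogonal to $U_\Lambda$. Thus
$$D\widehat{\mathcal L}(f_\Lambda)[\phi_{\alpha,p}]=G_{\alpha,p}+\widetilde O(n^{-1}),\qquad G_{\alpha,p}:=D\widehat{\mathcal L}(u_p)[\phi_{\alpha,p}].$$

**Step 4: anti-concentration.** Each $G_{\alpha,p}$ is an average of $n$ independent copies of one random variable. That variable has variance bounded below by Lemma 13(iii), and third absolute moment $\widetilde O(1)$ by (13). Whatever its mean, the Berry–Esseen theorem gives
$$\Pr\big(|G_{\alpha,p}|\le n^{-2/3}\big)\le Cn^{-1/6}+\widetilde O(n^{-1/2}).$$
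There are only $O(m^3)$ pairs $(\alpha,p)$. With probability tending to one, therefore,
$$|G_{\alpha,p}|>n^{-2/3}\qquad\text{for all }\alpha\in\Gamma,\ p\le m.\tag{19}$$

Together with Step 3 and (16), this gives $n^{-1}\le|D\widehat{\mathcal L}(f_\Lambda)[\phi_{\alpha,p}]|\le n$ for all $\Lambda$ and $\alpha\in\Lambda^{\rm RM}$. By stationarity and (11), the derivative along $\psi_\alpha$ is $\gamma_{\alpha,p}$ times the derivative along $\phi_{\alpha,p}$. This proves (7). ∎

### A.6 Proof of Theorem 11

Consider one fold. Its training and held-out samples are independent, and both have size proportional to $n$. Let $\widehat{\mathcal L}$ and $\widehat{\mathcal L}_{\rm out}$ be their objectives. With probability tending to one, (16) and (18) hold for both.

Put $T=\lfloor\lambda_n^2\rfloor$. Since $T^{1/d}\le\lambda_n$, Theorem 9 shows that at most $C\lambda_n$ of the first $T$ steps add a multiple of $e_d$. There is thus a stretch of at least $c\lambda_n$ consecutive steps that add other indices. Take the first such stretch. It is determined by the training sample, and the degree $p$ in $z$ is constant along it.

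**One step.** Consider a step from $\Lambda$ to $\Lambda'=\Lambda\cup\{\alpha\}$ in this stretch. Write $\phi=\phi_{\alpha,p}$ and $G=G_{\alpha,p}$. Apply (18) at both minimizers, first with $h\in U_\Lambda$ and then, at $f_{\Lambda'}$, with $h=\phi$. This gives
$$\|f_{\Lambda'}-f_\Lambda+G\phi\|=\widetilde O(n^{-1}).$$

Since $D\mathcal L(u_p)$ vanishes on $U_{\Lambda'}$, both empirical gradients at $u_p$ have norm $\widetilde O(n^{-1/2})$ on that space. Integrating (18) for the held-out objective along the segment from $f_\Lambda$ to $f_{\Lambda'}$ yields
$$\widehat{\mathcal L}_{\rm out}(f_{\Lambda'})-\widehat{\mathcal L}_{\rm out}(f_\Lambda)=-GG^{\rm out}+\tfrac12G^2+\widetilde O(n^{-3/2}),\qquad G^{\rm out}=D\widehat{\mathcal L}_{\rm out}(u_p)[\phi].$$
By (19), $G^2>n^{-4/3}$, which dominates the remainder. The held-out loss therefore increases whenever $\operatorname{sign}(G)\,G^{\rm out}\le0$.

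**Many steps.** Fix an integer $B$, condition on the training sample, and split the first $B\tau$ steps of the stretch into $B$ blocks of length $\tau$. Collect the variables $\operatorname{sign}(G)\,G^{\rm out}$ for these steps into a vector, and multiply it by the square root of the held-out sample size.

The result is a normalized sum of independent, identically distributed, centered vectors with third moments $\widetilde O(1)$. Its covariance lies between $c_0I$ and $C_0I$, by Lemma 13(iii) and orthonormality of the $\phi_{\alpha,p}$. The constants $c_0,C_0$ do not depend on $B$.

In fixed dimension, the error of the normal approximation on convex sets is at most a constant times the standardized third moment divided by the square root of the sample size [3]. Up to $o(1)$, the sign pattern of our vector thus has the law of the sign pattern of
$$\sqrt{c_0}\,N+N'.$$
Here $N$ is standard normal, and $N'$ is an independent centered Gaussian vector with variances at most $C_0$.

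For any $b>0$, Markov's inequality shows that, with probability at least $1-2\tau C_0/b^2$, at least half of the blocks have all entries of $N'$ in $[-b,b]$. Given $N'$, each of these blocks has only negative signs with probability at least $\Phi(-b/\sqrt{c_0})^\tau$, independently of the others. Consequently,
$$\limsup_{n\to\infty}\Pr(\text{the run has not stopped by step }T)\le\frac{2\tau C_0}{b^2}+\big(1-\Phi(-b/\sqrt{c_0})^\tau\big)^{B/2}.$$
Let $B\to\infty$ and then $b\to\infty$. A union bound over the $\nu$ folds gives $m^*\le T$ with probability tending to one.

Theorem 9, applied to the full sample, now bounds the total degree of $f_{m^*}$ by $C\lambda_n$. Proposition 4(a) gives the error bound. ∎

## References

[1] R. Baptista, Y. Marzouk and O. Zahm. On the representation and learning of monotone triangular transport maps. *Found. Comput. Math.* 24 (2024). arXiv:2009.10303.

[2] R. Baptista, B. Hosseini, N. Kovachki, Y. Marzouk and A. Sagiv. An approximation theory framework for measure-transport sampling algorithms. arXiv:2302.13965.

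[3] V. Bentkus. A Lyapunov-type bound in $\mathbb R^d$. *Theory Probab. Appl.* 49 (2005).

[4] M. Blørstad, P. Parviainen and B. Å. S. Lunde. Learning the structure of triangular transport maps. arXiv:2609.37122.

[5] T. Blumensath and M. Davies. On the difference between orthogonal matching pursuit and orthogonal least squares. Technical report, 2007.

[6] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities.* Springer, 1995.

[7] A. Chkifa, A. Cohen and C. Schwab. High-dimensional adaptive sparse polynomial interpolation and applications to parametric PDEs. *Found. Comput. Math.* 14 (2014).

[8] R. DeVore and G. Lorentz. *Constructive Approximation.* Springer, 1993.

[9] T. Gerstner and M. Griebel. Dimension-adaptive tensor-product quadrature. *Computing* 71 (2003).

[10] N. Irons, M. Scetbon, S. Pal and Z. Harchaoui. Triangular flows for generative modeling: statistical consistency, smoothness classes, and fast rates. arXiv:2112.15595.

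[11] G. Migliorati. Adaptive approximation by optimal weighted least squares methods. arXiv:1807.00402.

[12] A. Spantini, D. Bigoni and Y. Marzouk. Inference via low-dimensional couplings. *J. Mach. Learn. Res.* 19 (2018).

[13] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6 (1996).

[14] J. Tropp and A. Gilbert. Signal recovery from random measurements via orthogonal matching pursuit. *IEEE Trans. Inform. Theory* 53 (2007).

[15] A. van der Vaart. *Asymptotic Statistics.* Cambridge University Press, 1998.

[16] S. Wang and Y. Marzouk. On minimax density estimation via measure transport. arXiv:2207.10231.

[17] J. Zech and Y. Marzouk. Sparse approximation of triangular transports. Part I: the finite dimensional case. arXiv:2006.06994.
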